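# An optimal non-idling on-line algorithm for a common partial transversal

Claude

*Autonomous unpublished manuscript*

**Table of contents**

0. Abstract
1. Introduction
2. Description of the algorithm
3. The construction of a dual solution
4. Proof of the ratio and of its optimality
5. Algorithms that may refuse
6. Computational aspects

References

Appendix

## 0. Abstract

The elements of a set are presented one at a time. Each must be irrevocably refused, or made the representative of one set from each of two families. An algorithm is non-idling if it refuses only when it has to. We put both families in random order and always take the first available set of each. The resulting common partial transversal has expected cardinality at least $1-\Omega=0.4328\ldots$ times the maximum, where $\Omega \mathrm e^{\Omega}=1$. No non-idling algorithm has a better guarantee. The same fraction of the maximum weight is obtained if the weights are non-negative and are presented in non-increasing order. In contrast with the case of one family, voluntary refusals help. We give an algorithm with ratio $0.436$, and show that no algorithm exceeds $(\mathrm e-1)/(\mathrm e+1)=0.4621\ldots$.

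## 1. Introduction

Let $A=(A_1,\dots,A_m)$ and $B=(B_1,\dots,B_n)$ be families of subsets of $E=\{e_1,\dots,e_p\}$. Put $S_k=\{i\mid e_k\in A_i\}$ and $T_k=\{j\mid e_k\in B_j\}$. A *matching* is a set of triples $(i,j,k)$, with $i\in S_k$ and $j\in T_k$, no two of which agree in any coordinate. The elements $e_k$ occurring in a matching form a *common partial transversal* of $A$ and $B$. We write $\nu$ for the largest cardinality of a matching.

Lageweg [8] gave a primal-dual algorithm for a common partial transversal of maximum weight or cardinality. In his example the elements are jobs. Job $e_k$ needs one of the work parties in $S_k$ and one of the machines in $T_k$. We keep the words *party* and *machine*. His augmenting paths move jobs that were placed earlier to other parties and machines. This report asks how much of the optimum can be secured if a job, once placed, stays where it is.

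An *on-line* algorithm receives $(S_1,T_1),(S_2,T_2),\dots$ in this order. It must refuse $e_k$, or match it to a free party of $S_k$ and a free machine of $T_k$, before it sees the next element. It is *non-idling* if it matches $e_k$ whenever such a party and machine exist. It has *ratio* $\Gamma$ if its matching $M$ satisfies $\mathbf E|M|\ge\Gamma\nu$ on every instance fixed in advance.

Two special cases are well understood. If every element has a machine of its own, only one family matters. Karp, Vazirani and Vazirani [7] showed that the best ratio is then $1-1/\mathrm e$. It is attained by the non-idling algorithm Ranking, which takes the first available party in a random order. If all $S_k$ and $T_k$ are singletons, the elements are the edges of a bipartite graph, and the best ratio is $1/2$ (Gamlath et al. [3]).

Our problem is in turn a case of on-line matching in 3-uniform hypergraphs, where an element may offer an arbitrary set of pairs instead of a product $S_k\times T_k$. The closest earlier work is by Borst, Kashaev and Koh [1]. They proved that the best ratio for *fractional* matchings in such hypergraphs is $(\mathrm e-1)/(\mathrm e+1)$. For integral matchings they improved on the trivial ratio $1/3$ when the number of pairs per element is bounded, and asked whether this can be done without the bound; see also [12]. We know of no published ratio above $1/3$ for common partial transversals, where the number of pairs is unbounded.

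We determine the best ratio of a non-idling algorithm exactly. It is $1-\Omega$, where $\Omega=0.567143\ldots$ solves $\Omega\mathrm e^\Omega=1$, and it is attained by ranking both families. The best ratio of an unrestricted algorithm is strictly larger. We do not determine it, but place it between $0.436$ and $(\mathrm e-1)/(\mathrm e+1)$. Our guarantees use the product structure and are not claimed for arbitrary hypergraphs.

The analysis follows the randomized primal-dual method of Devanur, Jain and Kleinberg [2]. The difficulty with two families is that an additional machine can harm an element, by enabling an earlier element to take its party. Comparisons of this two-sided kind were used by Huang et al. [4] for a different problem, fully on-line matching, in which Ranking has ratio $\Omega$ on bipartite graphs [5]. Their off-line counterpart is due to Shapley [11].

Section 2 describes the algorithm. In section 3 a dual solution is constructed and shown to be feasible in expectation under three conditions. Section 4 derives the ratio $1-\Omega$ and proves it best possible for non-idling algorithms. Section 5 treats refusals. Section 6 deals with computing time and with the spread of the result.

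## 2. Description of the algorithm

Every non-idling algorithm has ratio $1/3$. Indeed, each triple of an optimal matching shares a coordinate with a triple of $M$, and a triple of $M$ accounts for at most three of them. Two examples show what is needed to do better.

First, randomization is needed. Present $S_1=T_1=\{1,2\}$ to a deterministic algorithm. If it refuses, stop. If it takes party $i$ and machine $j$, continue with $(\{i\},\{3\})$ and $(\{3\},\{j\})$. Then $|M|=1$ and $\nu=3$.

Second, a fresh uniform choice for each element is not enough. Take a set $P$ of $N$ parties and a set $Q$ of $N$ machines. Present $N$ elements, each admitting all of $P$ and $Q$ and also a party and a machine of its own. Then present, for each member of $P\cup Q$, an element admitting only that member and a new partner. Here $\nu=3N$. The $l$-th element takes its own party with probability at most $1/(N-l+2)$, and likewise its own machine. Hence $\mathbf E|M|\le N+2\ln(N+1)$.

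We therefore draw the random numbers once and keep them. To cover section 5 as well, we give the algorithm a parameter.

**Definition.** An *acceptance region* is a closed set $R\subseteq[0,1]^2$ such that $(x,y)\in R$ implies $[0,x]\times[0,y]\subseteq R$.

DOUBLE RANKING with region $R$:

**R1:** Give each party $i$ a rank $x_i$ and each machine $j$ a rank $y_j$, independently and uniformly in $(0,1)$. Declare all parties and machines free. Carry out R2 and R3 for $k=1,\dots,p$.

**R2:** If $S_k$ has no free party or $T_k$ has no free machine, refuse $e_k$ and skip R3. Otherwise let $i$ be the free party of lowest rank in $S_k$, and $j$ the free machine of lowest rank in $T_k$.

**R3:** If $(x_i,y_j)\in R$, add $(i,j,k)$ to $M$, so that $i$ and $j$ are no longer free. Otherwise refuse $e_k$.

Equal ranks are ordered by index. They have probability zero and will be disregarded. For $R=[0,1]^2$ the algorithm is non-idling and depends only on two random permutations. We call this case *plain* double ranking.

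## 3. The construction of a dual solution

With unit weights, the dual programme of [8] minimizes $\sum u_i+\sum v_j+\sum w_k$ over non-negative variables, subject to

$$u_i+v_j+w_k\ge1\qquad(i\in S_k,\ j\in T_k).\tag{1}$$

Summing (1) over an optimal matching shows that every feasible solution has value at least $\nu$.

Let $g,h:[0,1]\to[0,1]$ be non-decreasing functions. When the algorithm adds $(i,j,k)$ to $M$, we set

$$u_i=g(x_i),\qquad v_j=h(y_j),\qquad w_k=1-g(x_i)-h(y_j).\tag{2}$$

All other variables are zero. The sum of all variables is thus $|M|$. Put

$$G(s)=\int_0^s g(x)\,dx,\qquad H(t)=\int_0^t h(y)\,dy,\qquad R_{s,t}=\{(x,y)\in R\mid x>s,\ y>t\},$$

$$\Phi(s,t)=G(s)+H(t)+\iint_{R_{s,t}}\bigl(g(x)+h(y)\bigr)\,dx\,dy .$$

We shall show that the following conditions guarantee a ratio $\Gamma>0$:

$$g(s)+h(t)\le1\qquad\text{for }(s,t)\in R,\tag{3}$$

$$G(s)+H(t)+1-g(s)-h(t)\ge\Gamma\qquad\text{for }(s,t)\in R,\tag{4}$$

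$$\Phi(s,t)\ge\Gamma\qquad\text{for }(s,t)\in[0,1]^2.\tag{5}$$

The proof compares runs that use the same ranks, but in which certain parties or machines have been deleted beforehand.

**Lemma 1:** Let $I,J$ be the sets of free parties and free machines in one run, and $I',J'$ those in a second run with the same ranks. If $I\supseteq I'$ and $J\subseteq J'$ at the start, then these inclusions hold after every element.

**Proof:** Suppose they hold before $e_k$. The first inclusion can be lost only if the first run matches $e_k$ to a pair $(i,j)$ with $i\in I'$. In that case $i$ also has the lowest rank in $S_k\cap I'$. Since $j\in J\subseteq J'$, the second run finds a machine $j'$ with $y_{j'}\le y_j$. Then $(x_i,y_{j'})\in R$, so the second run takes $i$ as well, and the inclusion is kept. For the second inclusion, exchange the two runs and the two families.

**Lemma 2:** Compare a run containing party $i$ with the run in which $i$ is deleted.

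(a) As long as $i$ remains free, the two runs make the same decisions.

(b) Party $i$ is matched to one of $e_1,\dots,e_k$ if and only if there is an $l\le k$, with $i\in S_l$, for which the following holds in the run without $i$, just before $e_l$: all free parties of $S_l$ have rank above $x_i$, and $T_l$ has a free machine $j'$ with $(x_i,y_{j'})\in R$.

The corresponding statements hold for a machine.

**Proof:** Suppose the runs agree before $e_l$, and $e_l$ is not matched to $i$. If R2 does not select $i$, both runs treat $e_l$ alike. If R2 selects $i$, then R3 refuses. The run without $i$ has no party or a party of higher rank, so it refuses too. This proves (a).

By (a), if $i$ is still free before $e_l$, the condition in (b) says precisely that $e_l$ takes $i$. This proves (b).

The condition in (b) is preserved when $x_i$ is lowered. So, with the other ranks fixed, there is a *threshold* in $[0,1]$: party $i$ is matched to one of $e_1,\dots,e_k$ if $x_i$ is below it, and is not if $x_i$ is above it.

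**Lemma 3:** Assume (3), (4) and (5). If $i\in S_k$ and $j\in T_k$, then $\mathbf E(u_i+v_j+w_k)\ge\Gamma$.

**Proof:** By (3) all variables are non-negative. We may therefore stop the algorithm after $e_k$, and "matched" refers to that moment. Fix all ranks except $x=x_i$ and $y=y_j$. We prove the inequality for the expectation over $x$ and $y$.

Call the resulting run $(x,y)$. We also allow $x=\infty$ and $y=\infty$, meaning that $i$, respectively $j$, is deleted. Let $s(y)$ be the threshold of $i$ for given $y$, and $t(x)$ the threshold of $j$ for given $x$. We distinguish two cases.

*Case 1: $e_k$ is refused in run $(\infty,\infty)$.*

Put $s=s(\infty)$ and $t=t(\infty)$. If $x<s$, then $i$ is matched in run $(x,\infty)$. By lemma 1 it is then matched in run $(x,y)$ for every $y$. Likewise $j$ is matched whenever $y<t$.

Now let $(x,y)\in R_{s,t}$. We claim that both $i$ and $j$ are matched in run $(x,y)$. Suppose $i$ is not. By lemma 2(a) this run makes the same decisions as run $(\infty,y)$. There $j$ stays free, because $y>t$. By lemma 2(a) again, the decisions are those of run $(\infty,\infty)$. So $e_k$ is refused in run $(x,y)$, although $i$ and $j$ are free and $(x,y)\in R$. This is impossible. The same argument applies to $j$, and the claim follows.

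Thus $u_i=g(x)$ on the disjoint sets $\{x<s\}$ and $R_{s,t}$, and $v_j=h(y)$ on the disjoint sets $\{y<t\}$ and $R_{s,t}$. Hence $\mathbf E(u_i+v_j)\ge\Phi(s,t)\ge\Gamma$.

*Case 2: $e_k$ is matched in run $(\infty,\infty)$.*

We have $\mathbf Eu_i=\int_0^1G(s(y))\,dy$ and $\mathbf Ev_j=\int_0^1H(t(x))\,dx$. It therefore suffices to prove, for given $x$ and $y$, that

$$G(s)+H(t)+w_k\ge\Gamma,\qquad\text{where } s=s(y),\ t=t(x),\tag{6}$$

and $w_k$ is taken in run $(x,y)$.

For any run, let $\theta(\cdot,\cdot)$ be the lowest rank of a free party of $S_k\setminus\{i\}$ just before $e_k$. Let $\tau(\cdot,\cdot)$ be the lowest rank of a free machine of $T_k\setminus\{j\}$ at that moment. The value is $\infty$ if there is none. Write $\theta_0,\tau_0$ for the values in run $(\infty,\infty)$, so that $(\theta_0,\tau_0)\in R$. Lemma 1 gives

$$\theta(x,\infty)\le\theta_0\le\theta(\infty,y),\qquad \tau(\infty,y)\le\tau_0\le\tau(x,\infty),\tag{7}$$

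$$\theta(x,y)\le\theta(\infty,y),\qquad\tau(x,y)\le\tau(x,\infty).\tag{8}$$

By (7), in run $(\infty,y)$ the element $e_k$ finds a free machine of rank at most $\tau_0$. Lemma 2(b), with $l=k$, yields

$$\xi<\theta(\infty,y)\ \text{ and }\ (\xi,\tau_0)\in R\quad\Longrightarrow\quad\xi\le s.\tag{9}$$

Every rank $\xi<\theta_0$ satisfies the premise, so $s\ge\theta_0$. By symmetry $t\ge\tau_0$.

If $R_{s,t}$ is empty, then $G(s)+H(t)=\Phi(s,t)\ge\Gamma$, and (6) holds.

Otherwise $R$ contains a point $(s',t')$ with $s'>s$ and $t'>t\ge\tau_0$. Every $\xi\in(s,s')$ then has $(\xi,\tau_0)\in R$, so (9) forces $\theta(\infty,y)\le\xi$. Hence $\theta(\infty,y)\le s$. By symmetry $\tau(x,\infty)\le t$. By (8), in run $(x,y)$ the element $e_k$ finds a free party of rank at most $s$ and a free machine of rank at most $t$. Since $(s,t)\in R$, it is matched, and $w_k\ge1-g(s)-h(t)$. Now (6) follows from (4).

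**Lemma 4:** Under (3), (4) and (5), double ranking with region $R$ has ratio $\Gamma$.

**Proof:** By lemma 3 the expectations of the variables (2), divided by $\Gamma$, form a non-negative solution of (1). Its value is $\mathbf E|M|/\Gamma$, and this is at least $\nu$.

## 4. Proof of the ratio and of its optimality

We first choose $g$ and $h$ for the plain algorithm. Then we construct instances on which no non-idling algorithm does better. Note that $\mathrm e^{-\Omega}=\Omega>1/2$.

**Lemma 5:** Plain double ranking has ratio $1-\Omega$.

**Proof:** Put $\Gamma=1-\Omega$ and

$$g(x)=h(x)=\tfrac12\min\{1,\ \mathrm e^{x-\Omega}\}.$$

Condition (3) is clear. We have $G(s)\ge g(s)-\Omega/2$, with equality for $s\le\Omega$. This gives (4). Furthermore

$$G(1)=\tfrac12(1-\Omega)+\tfrac12(1-\Omega)=\Gamma,\qquad G(s)\ge\tfrac12\Omega s\ge\tfrac12\Gamma s .$$

Since $R_{s,t}=(s,1]\times(t,1]$, we obtain

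$$\begin{aligned}\Phi(s,t)&=G(s)+G(t)+(1-t)(\Gamma-G(s))+(1-s)(\Gamma-G(t))\\&=(2-s-t)\Gamma+tG(s)+sG(t)\\&\ge\Gamma\bigl(1+(1-s)(1-t)\bigr).\end{aligned}$$

So (5) holds, and lemma 4 applies.

**Lemma 6:** No non-idling algorithm, randomized or not, has a ratio above $1-\Omega$.

**Proof:** Let $N$ be large and $r=\lceil\Omega N\rceil$. Arrange $N$ parties and $N$ machines in two independent uniformly random orders, unknown to the algorithm. Let $P_l$ consist of the last $N-l$ parties, and $Q_l$ of the last $N-l$ machines. The elements come in three stages, the first of which is a truncated, two-sided form of the triangular instance of [7].

1. For $l=1,\dots,N-r$, an element with $S=P_{l-1}$ and $T=Q_{l-1}$.
2. A further $r$ elements, each with $S=P_{N-r}$ and $T=Q_{N-r}$.
3. For each party of $P_{N-r}$, an element admitting only that party and a new machine. For each machine of $Q_{N-r}$, an element admitting only that machine and a new party.

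We can match the $l$-th element of stage 1 to the $l$-th party and the $l$-th machine, and match all of stage 3. This uses every party, so $\nu=N+r$.

The sets offered in stage 1 have more than $r>N-r$ members. The algorithm therefore matches all $N-r$ elements of that stage. Let $X$ and $Y$ be the numbers of members of $P_{N-r}$ and $Q_{N-r}$ that are then free. The algorithm matches $\min\{X,Y\}$ elements in stage 2 and $|X-Y|$ in stage 3. Thus

$$|M|=N-r+\max\{X,Y\}.$$

Let $Z_l$ be the number of matched parties in $P_l$ after the $l$-th element, with $Z_0=0$. At that moment $P_{l-1}$ contains $Z_{l-1}+1$ matched parties. Condition on the first $l$ elements and on the random choices of the algorithm. The party in $P_{l-1}\setminus P_l$ is then uniformly distributed over $P_{l-1}$. Hence $Z_l/(N-l)$ has conditional mean

$$\frac{Z_{l-1}}{N-l+1}+\frac1{N-l+1}$$

and conditional variance at most $1/(4r^2)$. The deviations from these conditional means are uncorrelated. Since $X=r-Z_{N-r}$, summation gives

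$$\mathbf EX=r-r\sum_{q=r+1}^N\frac1q,\qquad \operatorname{Var}X\le\frac N4 .$$

The same holds for $Y$. Consequently

$$\mathbf E\max\{X,Y\}\le\mathbf EX+\mathbf E|X-\mathbf EX|+\mathbf E|Y-\mathbf EY|\le\mathbf EX+\sqrt N .$$

The sum over $q$ tends to $\ln(1/\Omega)=\Omega$. We conclude that

$$\frac{\mathbf E|M|}{\nu}\le\frac{1-\Omega^2}{1+\Omega}+o(1)=1-\Omega+o(1).$$

This holds on average over the two orders, and hence for some fixed pair of orders.

**Theorem 1:** The best ratio of a non-idling on-line algorithm for a common partial transversal is exactly $1-\Omega$. It is attained by plain double ranking.

**Proof:** Combine lemmas 5 and 6. Q.E.D.

For one family, taking the elements in order of priority is the greedy algorithm. It gives a maximum weight if representatives may be reassigned. For two families and without reassignment we obtain the following.

**Corollary:** Let $e_k$ have weight $c_k$, with $c_1\ge\dots\ge c_p\ge0$. The expected weight obtained by plain double ranking is at least $1-\Omega$ times the maximum weight of a common partial transversal.

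**Proof:** Let $\mu_l$ be the number of elements among $e_1,\dots,e_l$ that the algorithm matches. Let $\nu_l$ be the number of them in a fixed common partial transversal of maximum weight. Lemma 5, applied to the first $l$ elements, gives $\mathbf E\mu_l\ge(1-\Omega)\nu_l$. Multiply by $c_l-c_{l+1}\ge0$, where $c_{p+1}=0$, and sum over $l$. Q.E.D.

## 5. Algorithms that may refuse

The loss in lemma 6 arises in stage 2. Each element matched there uses a party and a machine that could have served two elements of stage 3. Double ranking can recognize this situation, because by then the available ranks are high in both families. This suggests refusing an element when both selected ranks are high.

**Theorem 2:** Let double ranking refuse in R3 exactly when $x_i>2/3$ and $y_j>0.58$. This algorithm has ratio $0.436$. In particular, its guarantee exceeds that of every non-idling algorithm.

**Proof:** Take $\Gamma=0.436$ and

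$$g(x)=\begin{cases}\min\{0.296\,\mathrm e^x,\ 0.45\},&x\le2/3,\\0.52,&x>2/3,\end{cases}\qquad h(y)=\min\{0.268\,\mathrm e^y,\ 0.55\}.$$

If $s\le2/3$, then $g(s)+h(t)\le0.45+0.55$. If $t\le0.58$, then $g(s)+h(t)\le0.52+0.479$. This proves (3).

We have $h(t)\le0.268+H(t)$ for all $t$. We also have $g(s)\le0.296+G(s)$ for all $s$, where for $s>2/3$ we use $G(2/3)>0.265$. As $1-0.296-0.268=\Gamma$, this proves (4).

Condition (5) is verified in the appendix. Lemma 4 completes the proof. Q.E.D.

The gain from refusing is limited. The upper bound of [1] does not apply directly, because the pairs offered by an element in that construction do not form a product. The following construction uses products only and does not adapt to the algorithm. Like the one in [1], it combines ideas from the instances of [7] and [3].

**Theorem 3:** No on-line algorithm for a common partial transversal, randomized or not, has a ratio above $(\mathrm e-1)/(\mathrm e+1)$.

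**Proof:** Let $L=N^2$. Take disjoint groups of parties $P_1,\dots,P_L$ and disjoint groups of machines $Q_2,\dots,Q_{L+N}$. Each group has $N$ members, and the groups are put in independent uniformly random orders.

The elements are the pairs $(\alpha,d)$ with $1\le\alpha\le L$ and $1\le d\le N$, presented lexicographically. Element $(\alpha,d)$ admits the last $N+1-d$ parties of $P_\alpha$ and the last $d$ machines of $Q_{\alpha+d}$. Within each group the sets offered shrink strictly as time goes on. Giving each element the first party and the first machine it admits therefore yields a matching. So $\nu=LN$.

Let $z_{\alpha d}$ be the probability that the algorithm matches $(\alpha,d)$. Given everything presented and decided up to and including this element, the last party of $P_\alpha$ is uniformly distributed over the $N+1-d$ parties offered. The element thus takes that party with probability $z_{\alpha d}/(N+1-d)$. Likewise it takes the last machine of $Q_{\alpha+d}$ with probability $z_{\alpha d}/d$. The last member of a group is taken at most once, and there are fewer than $2L+N$ groups. Hence

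$$\sum_{\alpha,d}z_{\alpha d}\Bigl(\frac1d+\frac1{N+1-d}\Bigr)\le2L+N.\tag{10}$$

Put $\xi_d=d/(N+1)$ and $f(\xi)=1/\xi+1/(1-\xi)$. For $\lambda>0$ we have

$$z_{\alpha d}\le\lambda f(\xi_d)\,z_{\alpha d}+\max\{0,\ 1-\lambda f(\xi_d)\}.$$

Sum this over all elements, use (10) and divide by $LN$. As $N\to\infty$ we get

$$\frac{\mathbf E|M|}{\nu}\le2\lambda+\int_0^1\max\{0,\ 1-\lambda f(\xi)\}\,d\xi+o(1).$$

Choose $b=1/(\mathrm e+1)$ and $\lambda=b(1-b)$. The integrand is positive exactly on $(b,1-b)$. The integral equals

$$1-2b-2\lambda\ln\frac{1-b}{b}=1-2b-2\lambda .$$

The bound is therefore $1-2b+o(1)=(\mathrm e-1)/(\mathrm e+1)+o(1)$. As before, it holds for some fixed choice of the orders. Q.E.D.

Whether an integral algorithm attains the bound of theorem 3 remains open.

## 6. Computational aspects

Double ranking inspects each incidence once. If drawing or comparing ranks counts as one operation, its computing time is proportional to

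$$m+n+p+\sum_i|A_i|+\sum_j|B_j| .$$

Besides its output it stores one rank and one bit for each party and machine. The dual variables serve only the proof and are never computed.

The result of a single run is close to its expectation. Let $\mu$ and $\mu'$ be the cardinalities obtained with and without a given party. Lemma 1, applied to the final free sets, gives $m-\mu\ge m-1-\mu'$ and $n-\mu\le n-\mu'$. So $\mu\in\{\mu',\mu'+1\}$, whatever the rank of that party. The same holds for a machine. Changing one rank therefore changes $|M|$ by at most one.

McDiarmid's inequality [9] concerns a function of $q$ independent variables that changes by at most one when a single variable is changed. It states that such a function falls $\delta$ or more below its mean with probability at most $\exp(-2\delta^2/q)$. Hence, for $\delta>0$,

$$\Pr\bigl(|M|\le\Gamma\nu-\delta\bigr)\le\exp\Bigl(-\frac{2\delta^2}{m+n}\Bigr),$$

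with $\Gamma=1-\Omega$ for the plain algorithm and $\Gamma=0.436$ for the algorithm of theorem 2. For one family this argument is due to Mihail and Tröbst [10]. Further results on Ranking are surveyed in [6].

## Appendix

We verify (5) for the data of theorem 2. Write $\sigma=2/3$, $\rho=0.58$ and $\kappa=0.45\ln(0.45/0.296)-0.154$. Integration gives the following values, each with error below $10^{-5}$.

| Quantity | Expression | Value |
|---|---|---|
| $\kappa$ | as above | 0.03450 |
| $G(\sigma)$ | $0.3-\kappa$ | 0.26550 |
| $G(1)$ | $G(\sigma)+0.52/3$ | 0.43883 |
| $H(1/2)$ | $0.268(\mathrm e^{1/2}-1)$ | 0.17386 |
| $H(\rho)$ | $0.268(\mathrm e^{\rho}-1)$ | 0.21066 |
| $H(1)$ | $0.832-0.55\ln(0.55/0.268)$ | 0.43659 |

*1. The case $s\ge\sigma$.* For $t\le\rho$ we have

$$\Phi(s,t)=G(s)+H(t)+(1-s)\bigl(0.52(\rho-t)+H(\rho)-H(t)\bigr).$$

Its derivative in $t$ is $s\,h(t)-0.52(1-s)\ge(0.536-0.52)/3>0$. For $t\ge\rho$ we have $\Phi(s,t)=G(s)+H(t)$. So $\Phi(s,t)$ increases with $t$ throughout $[0,1]$. The function $\Phi(s,0)$ is affine on $[\sigma,1]$, with end values

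$$\Phi(\sigma,0)=G(\sigma)+\tfrac13\bigl(0.52\rho+H(\rho)\bigr)>0.4362,\qquad\Phi(1,0)=G(1)>0.4388 .$$

Hence $\Phi(s,t)>0.436$.

*2. The case $s\le\sigma$, $t\le\rho$.* Put $\psi(t)=H(t)+0.45t-H(1)$. Since $g\le0.45$ on $[0,\sigma]$,

$$\Phi(s,t)-\Phi(\sigma,t)=(\sigma-s)\bigl(H(1)-H(t)\bigr)-t\bigl(G(\sigma)-G(s)\bigr)\ge-(\sigma-s)\psi(t).$$

The function $\psi$ is increasing, with $\psi(1/2)<0$ and $\psi(\rho)<0.036$. For $t\le1/2$ we thus have $\Phi(s,t)\ge\Phi(\sigma,t)$, and case 1 applies. For $1/2\le t\le\rho$,

$$\Phi(s,t)\ge\Phi(\sigma,\tfrac12)-0.024>0.465-0.024>0.436 .$$

*3. The case $s\le\sigma$, $t\ge\rho$.* Now $R_{s,t}=(s,\sigma]\times(t,1]$. Using $H(1)-H(t)\le0.55(1-t)$, we find

$$\begin{aligned}\Phi(s,t)-H(1)&=tG(s)+(1-t)G(\sigma)-(\tfrac13+s)\bigl(H(1)-H(t)\bigr)\\&\ge tG(s)+(1-t)\bigl(G(\sigma)-0.55(\tfrac13+s)\bigr).\end{aligned}$$

The last expression is affine in $t$ and non-negative at $t=1$. Since $G(s)\ge0.45s-\kappa$ on $[0,\sigma]$, its value at $t=\rho$ is at least

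$$0.03\,s+0.42\bigl(G(\sigma)-0.55/3\bigr)-0.58\,\kappa>0.01 .$$

Hence $\Phi(s,t)\ge H(1)>0.436$. This completes the verification of (5).
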